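# Minimax Input Design for Identifying Systems of Unbounded Order under Bounded-Power Disturbances

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine, up to constant factors, the smallest worst-case mean-square error with which a fixed number of leading Markov parameters of a $p$-input linear system can be identified from $r\le p$ experiments of length $N$. The inputs are bounded in amplitude and the system order is unrestricted. The impulse response obeys a known growth bound, which may be exponential. The total disturbance at the output has bounded mean square, so it may not excite growing modes. Whenever the growth bound allows a non-decaying response, the optimal error is of order $N^{-r/p}$. It is attained by a randomized open-loop input and a closed-form estimator, and no feedback design has a better rate. For $r<p$ and sufficiently fast polynomial growth, the worst-case error under white-noise input does not tend to zero, whatever the estimator. We also find the optimal rates for decaying responses, the dependence on the growth rate for the first Markov parameter of a single-input single-output system, and the smallest maximum deviation under adversarial disturbances of bounded power.

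## I. Introduction

The Markov parameters $CA^kB$ of a linear system do not depend on the state coordinates, and they are the starting point of realization and subspace methods. How accurately they can be identified depends on the input.

Mao, He and Zhao [1] proposed a closed-form estimator of these parameters and an input design intended to minimize its variance and its maximum deviation. They allow unstable plants, and they argue that a designed input gives faster convergence than white noise. Their design is tied to one estimator and assumes that the system order is known.

### A. Motivation

Their work raises three questions. First, what is the smallest error over all inputs and all estimators? Second, can a closed-form estimator attain it without stability? Third, does input design change the rate of convergence, or only a constant?

These questions are most pressing when the experiment is short compared with the order of the plant, as for a large network observed locally. The response to an early input then neither dies out nor can be extrapolated. It masks the response to later inputs, and it grows with the strength of the excitation. Each input channel thus becomes a disturbance for the others.

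### B. Contribution

We answer the three questions for systems of unrestricted order, under a known growth bound and an output disturbance of bounded power. Let $r\le p$ be the number of experiments, so that $r=1$ means a single trajectory.

- **The optimal rate.** For bounded, polynomially growing and exponentially growing impulse responses, the minimax mean-square error is of order $N^{-r/p}$. For systems of bounded $\mathcal H_2$ norm and small noise, it is of order $1/N$ but scales as the power $r/p$ of the noise variance. The lower bounds cover all feedback designs and all estimators.
- **An explicit rate-optimal design.** One all-pass chirp, applied with staggered delays and graded amplitudes, attains these rates. The estimator is linear in the outputs, inverts no matrix, and has exponentially small bias.
- **A separation from white noise.** With two inputs and one trajectory, white noise has non-vanishing worst-case error on the class of responses that grow like that of a double integrator. The designed input has mean-square error $O(N^{-1/2})$ on the same class.
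- **Instability and maximum deviation.** For the first Markov parameter of a single-input single-output (SISO) system, growth at rate $R^k$ costs a factor of order $R$. Against adversarial disturbances of root-mean-square size $\sigma$, the optimal maximum deviation is of order $\sigma^{r/p}$ for small $\sigma$, however long the experiments are.

Unlike [1], we impose no output constraint, and we do not allow process noise or an initial state to excite growing modes. Remark 2 shows that some such restriction is necessary when the order is unrestricted.

Section II reviews earlier work and Section III states the problem. Section IV develops the estimator, and Section V gives the design and its analysis. Section VI contains an example and Section VII concludes.

## II. Related Work

*1) Finite-sample identification.* Single-trajectory bounds under white input are known for stable systems [2], including those of unknown order [3]. They extend to marginally stable systems, with constants that depend on the order or on related structural quantities [4], [5]. Unstable systems have been treated with a growing number of independent trajectories [6], or under a stabilizing controller [7]. These works allow more general process noise than we do, but they do not address non-decaying responses uniformly in the order with a fixed number of experiments. Minimax results for stable SISO systems appear in [8], [9].

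*2) Input design.* Amplitude-constrained design by convex relaxation is studied in [10], simultaneous excitation of several inputs in [11], and active learning with state measurements in [12]. In these fixed-order settings, design improves the constant in a $1/N$ law. To our knowledge, the exponent $r/p$ and the theorems of Section V are new.

*3) Tools from signal processing.* Pulse compression is classical [13]. Our waveform is built from the all-pass factor of Laguerre models [14], and our filter from the maximally flat polynomial of [15]. Staggered sweeps are used in acoustics [16]. For $r=p\ge2$, the rate $1/N$ can also be obtained from complementary sequence sets [17], so the cases of real interest are $r<p$ and $r=1$. Our amplitude allocation adapts rate splitting [18] and the wrap-around rule of scheduling [19]. Lemma 3 is a finite-horizon form of the determinant formula for decision-feedback equalizers [20], with channel and data exchanged.

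## III. Preliminaries and Problem Formulation

### A. Basic Model and Problem Formulation

Consider
$$x(k+1)=Ax(k)+Bu(k)+v(k),\qquad y(k)=Cx(k)+w(k),$$
with $x\in\mathbb R^m$, $u\in\mathbb R^p$ and $y\in\mathbb R^n$. Put $g_k=CA^kB$. The goal is to identify
$$G(t)=[\,g_{t-1},\dots,g_1,g_0\,]$$
for a fixed $t$. We perform $r$ experiments, where $1\le r\le p$. Experiment $j$ yields
$$y_j(k+1)=\sum_{l=0}^{k}g_l\,u_j(k-l)+e_j(k),\qquad 0\le k<N. \tag{1}$$
The disturbance $e_j$ collects the effects of $x(0)$, $v$ and $w$.

A *design* chooses each input sample as a measurable function of a random seed and of the outputs already observed in any experiment. An *estimator* is a measurable function of the seed and the data. Under the assumptions below, we study two problems.

- **P1 (variance).** Find
$$V^*=\inf_{\text{design, estimator}}\ \sup_{\text{system, disturbance}}\mathbb E\|\hat G-G(t)\|_F^2 .$$
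The squared bias is included because a constant estimator has zero variance.
- **P2 (maximum deviation).** Find $J^*=\inf\sup\|\hat G-G(t)\|_F$. Here designs and estimators are deterministic, and the supremum is over all systems and all disturbance sequences with $\sum_k\|e_j(k)\|^2\le N\sigma^2$ for each $j$.

### B. Notations and Assumptions

**Assumption 1.** The order $m$ is arbitrary. For known $K>0$, $\alpha\ge0$ and $R\ge1$,
$$\|G(h)\|_F^2\le K^2h^\alpha R^{2(h-1)}\qquad\text{for all }h\ge1 .$$

**Assumption 2.** The inputs satisfy $\|u_j(k)\|_\infty\le u_M$.

**Assumption 3.** The disturbances are generated before the experiments, independently of the seed. For a known $\sigma>0$, they satisfy $\sum_{k<N}\mathbb E\|e_j(k)\|^2\le N\sigma^2$ for each $j$.

For $R=1$, the value $\alpha=0$ describes a ball in $\mathcal H_2$. The value $\alpha=1$ admits integrators and undamped oscillators, and $\alpha=3$ admits double integrators. Every system with $\|A\|\le R$ and $\|C\|\|B\|_F\le K$ satisfies Assumption 1 with $\alpha=1$.

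Assumption 3 requires neither whiteness nor zero mean. It covers any plant started at rest with measurement noise only. With a suitable $\sigma$, it also covers stable plants with process noise and a nonzero initial state.

We call $R=1$, $\alpha<1$ the *decaying case*. Define
$$\nu=\frac{\sigma^2}{Nu_M^2},\qquad
\kappa^2=\begin{cases}K^2N^{\alpha-1}&\text{in the decaying case,}\\ K^2&\text{otherwise,}\end{cases}$$
$$\Phi=\max\left\{\nu,\ \kappa^2(\nu/\kappa^2)^{r/p}\right\}. \tag{2}$$

Sequences vanish at negative indices and are identified with power series in the delay $z$. The $i$-th column of $g_k$ is $g_k^{(i)}$. Positive constants $c,c_1,c_2,\dots$ depend only on $p,t,\alpha,R$ unless stated otherwise, and $c$ may change from line to line. They are not optimized, and for $R>1$ they may be exponential in $pt$. The upper bounds use the length condition
$$N\ge c_1\log(2+Ku_M/\sigma). \tag{3}$$

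## IV. Closed-Form Identification of the Markov Parameters

The estimator has two stages. The first turns a long bounded input into the equivalent of a large impulse. The second separates the input channels.

### A. Pulse Compression for Unstable Systems

An arbitrary chirp is not enough, because a correlation sidelobe at lag $k$ is multiplied by a coefficient of size $R^k$. We need sidelobes that remain small after this amplification.

For an integer $M\ge1$, let $\beta=1/(16R)$ and define
$$b(z)=\Big(\frac{z-\beta}{1-\beta z}\Big)^M,\qquad P(x)=\sum_{k=0}^{M-1}\binom{M-1+k}{k}x^k,$$
$$q(z)=(1-z^2)b(z),\qquad f(z)=(z-\beta)^MP(\beta z),\qquad \varphi(z)=(1-\beta z)^MP(\beta z).$$
The sequence $q$ is the input waveform. The polynomial $f$, of degree $2M-1$, is the output filter.

**Lemma 1.**

1. For all $k$, $|q_k|\le 11/\sqrt{M\beta}$.
2. We have $\varphi_0=1$ and $\sum_{k\ge1}|\varphi_k|R^k\le2^{-M}$. Also $|f|\le2$ on the unit circle.
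3. For every sequence $h$ and every $s\ge0$,
$$\sum_k f_k\,(q*h)_{s+k}=\sum_k\varphi_k\,(h_{s+k}-h_{s+k-2}). \tag{4}$$

The proof is in Appendix A. Thus an input of amplitude $u_M$ measures $h_s-h_{s-2}$ with a gain of order $u_M\sqrt{M/R}$, even if $h_k$ grows like $R^k$.

### B. Separation of the Input Channels

The channels will start one after another. A later channel then does not disturb the leading response of an earlier one. To protect the later channels in turn, the earlier ones are made weaker.

Fix $\gamma\in(0,1]$. Put $\theta_i=ir/p$, and assign the interval $[\theta_{i-1},\theta_i]$ to channel $i$. Its length is at most one, so there are two possibilities.

- Channel $i$ *belongs to* experiment $j$ if its interval lies in $[j-1,j]$. Set $a_{ji}=\gamma^{\,j-\theta_i}$.
- Channel $i$ *straddles* the integer $j$ if $\theta_{i-1}<j<\theta_i$. Set $a_{ji}=1$ and $a_{j+1,i}=\gamma^{1-r/p}$.

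All other weights $a_{ji}$ are zero. Given measurements $Y_1,\dots,Y_r$, put $\tilde Y_1=Y_1$ and
$$\tilde Y_{j+1}=\begin{cases}Y_{j+1}-\gamma^{1-r/p}\,\tilde Y_j&\text{if a channel straddles }j,\\ Y_{j+1}&\text{otherwise.}\end{cases} \tag{5}$$
The read-out for channel $i$ is
$$Z_i=\begin{cases}\tilde Y_j/a_{ji}&\text{if }i\text{ belongs to }j,\\ Y_{j+1}/a_{j+1,i}&\text{if }i\text{ straddles }j.\end{cases} \tag{6}$$

**Lemma 2.** If $Y_j=\sum_i a_{ji}X_i+E_j$ for all $j$, then
$$Z_i=X_i+\sum_{i'\ne i}\xi_{ii'}X_{i'}+\sum_j\zeta_{ij}E_j .$$
The coefficients depend only on $\gamma,p,r$. They satisfy $|\xi_{ii'}|\le\gamma^{r/p}$ for $i'<i$, and $|\zeta_{ij}|\le\gamma^{r/p-1}$ for all $j$.

The proof is in Appendix B.

## V. Input Design for Minimizing the Identification Error

### A. Input Design Algorithm

**Algorithm 1.**

1. *Initialize.* Set $M=\lfloor N/8\rfloor$, $\mu=u_M\sqrt{M\beta}/11$ and $\gamma=\min\{1,\sqrt\nu/\kappa\}$. Set $L=\lfloor M/p\rfloor$ in the decaying case and $L=t$ otherwise.
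2. *Randomize.* Draw, independently and uniformly, a delay $D\in\{0,\dots,M-1\}$, a spacing $d\in\{L,\dots,2L-1\}$ and signs $\varepsilon_1,\dots,\varepsilon_p\in\{-1,1\}$.
3. *Excite.* In experiment $j$, apply to channel $i$ the input
$$u_{j,i}(k)=\mu\,a_{ji}\,\varepsilon_i\,q_{k-D-(i-1)d}.$$
4. *Compress.* For $0\le s<pd$, compute
$$Y_j(s)=\mu^{-1}\sum_k f_k\,y_j(D+s+k+1),$$
and form $Z_i(s)$ by (5) and (6).
5. *Estimate.* Starting from $\hat g^{(i)}_{-2}=\hat g^{(i)}_{-1}=0$, set
$$\hat g_l^{(i)}=\hat g_{l-2}^{(i)}+\varepsilon_iZ_i\big((i-1)d+l\big),\qquad0\le l<t .$$

We take $c_1$ in (3) large enough that $M\ge pt$. Then $d\ge t$ and $pd<2M$, so Step 4 uses only samples with $D+s+k<5M\le N$. Assumption 2 holds by Lemma 1, since $0\le a_{ji}\le1$.

### B. Performance Analysis

**Theorem 1 (attainable error).** Under Assumptions 1–3 and condition (3), Algorithm 1 satisfies
$$\mathbb E\|\hat G-G(t)\|_F^2\le c_2\Phi,\qquad \|\mathbb E\hat G-G(t)\|_F\le c_2KN^{\alpha/2}2^{-N/8}.$$

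The proof is in Appendix C.

The converse rests on an inequality valid for every input. Let $U_k\in\mathbb R^{r\times p}$ have rows $u_j(k)^\top$. Let $T_N\in\mathbb R^{rN\times pN}$ be the block lower-triangular Toeplitz matrix with blocks $U_{k-l}$.

**Lemma 3.** For every $\tau>0$, the leading $p\times p$ block $Q$ of $(I+\tau T_N^\top T_N)^{-1}$ satisfies
$$\lambda_{\max}(Q)\ge(1+\tau pNu_M^2)^{-r/p}.$$

*Proof.* Deleting the first block column of $T_N$ leaves $T_{N-1}$ below a zero block row. The identities of Jacobi and Sylvester therefore give
$$\det Q=\frac{\det(I+\tau T_{N-1}^\top T_{N-1})}{\det(I+\tau T_N^\top T_N)}=\frac{\det(I+\tau T_{N-1}T_{N-1}^\top)}{\det(I+\tau T_NT_N^\top)} .$$
Deleting the last block row of $T_N$ leaves $[T_{N-1},0]$. Hence the matrix in the last numerator is a leading principal submatrix of the one in the denominator. Each of the remaining $r$ diagonal entries is at most $1+\tau pNu_M^2$. The Hadamard–Fischer inequality gives $\det Q\ge(1+\tau pNu_M^2)^{-r}$. Now take $p$-th roots. ∎

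Each experiment can thus shrink the volume of uncertainty about $g_0$ by only one signal-to-noise factor, which the $p$ channels must share.

**Theorem 2 (optimality).** Under Assumptions 1–3, $V^*\ge c_3\min\{K^2,\Phi\}$ for every $N$. This bound already holds for finite impulse responses of length $N$, started at rest and observed in white Gaussian noise. Consequently, under (3),
$$\boxed{\,c_3\min\{K^2,\Phi\}\le V^*\le c_4\min\{K^2,\Phi\}.\,}$$

The proof is in Appendix D. Table I lists the resulting rates.

**Table I. Order of $V^*$ for $\sigma\le Ku_M$, under (3), with $\epsilon=\sigma/(Ku_M)$**

| Class | Order of $V^*/K^2$ |
|---|---|
| Bounded $\mathcal H_2$ norm: $R=1$, $\alpha=0$ | $\epsilon^{2r/p}N^{-1}$ |
| Slow decay: $R=1$, $0<\alpha<1$ | $\epsilon^{2r/p}N^{-1+\alpha(1-r/p)}$ |
| Bounded or polynomial growth: $R=1$, $\alpha\ge1$ | $\epsilon^{2r/p}N^{-r/p}$ |
| Exponential growth: $R>1$ | $\epsilon^{2r/p}N^{-r/p}$ |

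**Remark 1.** The systems used in the lower bound have order at most $N$, so a known order bound $m\le\bar m$ with $\bar m\ge N$ does not help. The theorem does not exclude faster convergence for one fixed plant once $N$ is much larger than its order.

Beyond $\alpha=1$, faster growth no longer affects the optimal exponent. White noise behaves differently.

**Theorem 3 (white-noise input).** Let $r<p$. Let all input entries be independent, with a fixed nondegenerate zero-mean law on $[-u_M,u_M]$. Under Assumptions 1 and 3, every estimator has worst-case mean-square error at least
$$c'K^2\Big(\sum_{k=1}^Nk^{r-\alpha}\Big)^{-1}\ \text{ if }\alpha\ge1,\qquad\qquad c'K^2\ \text{ if }R>1 .$$
The constant $c'>0$ depends only on $p,\alpha,R$ and the input law.

The proof is in Appendix E. White noise is therefore polynomially slower than Algorithm 1 when $\alpha>r+1-r/p$. Its worst-case error does not tend to zero when $\alpha>r+1$ or $R>1$.

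**Remark 2.** Assumption 3 cannot simply be dropped. Let $r=1$, and let $\alpha>2$ or $R>1$. If the free response of an unknown initial state is only required to obey the growth bound of Assumption 1, then no design has vanishing worst-case error. This is also shown in Appendix E.

The next result shows that the factor $R$ lost in Lemma 1 is intrinsic.

**Theorem 4 (cost of instability).** Let $n=p=r=t=\alpha=1$, and let Assumptions 1–3 hold. There are absolute constants $c_1,c_5,c_6$ such that, whenever (3) holds, $N\ge R$ and $R\nu\le K^2$,
$$c_5\frac{R\sigma^2}{Nu_M^2}\le V^*\le c_6\frac{R\sigma^2}{Nu_M^2}.$$

The proof is in Appendix F. Finally, the same construction solves P2 up to constants.

**Theorem 5 (maximum deviation).** Under Assumptions 1 and 2, condition (3) and $\sigma\le Ku_M$,
$$c_7K\Big(\frac{\sigma}{Ku_M}\Big)^{r/p}\le J^*\le c_8K\Big(\frac{\sigma}{Ku_M}\Big)^{r/p}.$$
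The upper bound is attained by Algorithm 1 with $D=0$, $d=t$, all $\varepsilon_i=1$ and $\gamma=\sigma/(Ku_M)$.

The proof is in Appendix G. One family of inputs is thus rate-optimal for both criteria, with different choices of $\gamma$. The $O(1/N)$ deviation bound of [1, Theorem 8] concerns a different quantity, since its proof varies the noise in the last batch only.

## VI. An Illustrative Example

Take $p=3$, $r=2$ and $\gamma=10^{-3}$. The second channel straddles the integer $1$, and the compressed measurements are
$$Y_1=0.1X_1+X_2+E_1,\qquad Y_2=0.1X_2+X_3+E_2 .$$
Suppose that $|X_i|\le1$ and $|E_j|\le10^{-3}$. Each channel is read before the next one contributes, so
$$Z_1=X_1+10E_1,\qquad Z_2=X_2+10E_2,\qquad Z_3=X_3-0.01X_1+E_2-0.1E_1 .$$
All three errors are at most about $10^{-2}=\gamma^{2/3}$.

The first experiment measures the later response of channel 2 only coarsely, but this is enough to cancel most of it in the second. Without the split, two channels would share one experiment, and grading their amplitudes would give errors of about $\gamma^{1/2}\approx0.03$.

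## VII. Conclusion

For systems of unrestricted order with a known growth bound and bounded-power output disturbances, we have determined the optimal mean-square error and the optimal maximum deviation up to constants. Both are governed by the ratio of the number of experiments to the number of inputs. An open-loop input and a closed-form estimator attain them, including on classes where white noise is not uniformly consistent.

Open questions include i) the sharp dependence on $p$ and $t$; ii) the exact rate under white noise; and iii) the corresponding rates when the noise or the output is bounded in amplitude.

## Appendix

### A. Proof of Lemma 1

*Part 1.* We use van der Corput's lemma [21, Ch. VIII, Prop. 2]: if a smooth real function $\chi$ satisfies $|\chi''|\ge\lambda$ on an interval, then the integral of $e^{\mathrm i\chi}$ over that interval has modulus at most $8\lambda^{-1/2}$.

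Write $b(e^{\mathrm i\omega})=e^{\mathrm i\psi(\omega)}$. Then
$$\psi'(\omega)=\frac{M(1-\beta^2)}{1-2\beta\cos\omega+\beta^2}.$$
Since $\beta\le1/16$, for $0\le\omega\le\pi$ we have
$$|\psi''(\omega)|\ge\frac{2M\beta(1-\beta)}{(1+\beta)^3}\sin\omega\ge M\beta\sin\omega .$$
The coefficients of $q$ are real, so
$$|q_k|\le\frac2\pi\Big|\int_0^\pi\sin\omega\;e^{\mathrm i(\psi(\omega)+(1-k)\omega)}d\omega\Big| .$$
Write $\sin\omega=\int_0^1\mathbf 1\{\sin\omega>x\}\,dx$ and apply van der Corput's lemma on each interval $\{\sin\omega>x\}$. This gives
$$|q_k|\le\frac2\pi\int_0^1\frac{8\,dx}{\sqrt{M\beta x}}=\frac{32}{\pi\sqrt{M\beta}}<\frac{11}{\sqrt{M\beta}} .$$

*Part 2.* The polynomial $P$ is the Taylor polynomial of $(1-x)^{-M}$ of degree $M-1$. Hence $(1-x)^MP(x)=1+O(x^M)$. The absolute values of the coefficients of this product sum to at most
$$2^MP(1)=2^M\binom{2M-1}{M-1}\le8^M .$$
Therefore $\sum_{k\ge1}|\varphi_k|R^k\le(8\beta R)^M=2^{-M}$. On the unit circle $f=b\varphi$ and $|b|=1$, so $|f|\le2$.

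*Part 3.* Multiplication by $b$ preserves the $\ell_2$ inner product. The coefficient of $h_l$ on the left of (4) is therefore
$$\langle z^lq,z^sf\rangle=\langle z^l(1-z^2),z^s\varphi\rangle=\varphi_{l-s}-\varphi_{l+2-s}.$$
This is also its coefficient on the right. Both sides are finite sums. ∎

### B. Proof of Lemma 2

We prove the following claim by induction on $j$.

*If $j-1\le\theta_i\le j$, then every $X_{i'}$ with $i'\le i$ has a coefficient of modulus at most $\gamma^{j-\theta_i}$ in $\tilde Y_j$.*

If $i'$ belongs to $j$, its coefficient is $\gamma^{j-\theta_{i'}}\le\gamma^{j-\theta_i}$. If no channel straddles $j-1$, no other channel $i'\le i$ appears in $\tilde Y_j$. This includes the case $j=1$.

Suppose that $i_0$ straddles $j-1$. Then $i_0\le i$. The term $X_{i_0}$ has coefficient $1$ in $\tilde Y_{j-1}$ and cancels in (5). Channels $i'<i_0$ are absent from $Y_j$. Since $j-2\le\theta_{i_0-1}\le j-1$, the induction hypothesis bounds their coefficients in $\tilde Y_j$ by
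$$\gamma^{1-r/p}\gamma^{j-1-\theta_{i_0-1}}=\gamma^{j-\theta_{i_0}}\le\gamma^{j-\theta_i}.$$
This proves the claim.

If $i$ belongs to $j$, apply the claim with $i-1$ and divide by $a_{ji}$. This gives $|\xi_{ii'}|\le\gamma^{r/p}$ for $i'<i$. If $i$ straddles $j$, then $Y_{j+1}$ contains no earlier channel. In both cases $X_i$ has coefficient $1$ in $Z_i$.

Finally, every error term has a coefficient of modulus at most one in each $Y_j$ and $\tilde Y_j$, and every divisor in (6) is at least $\gamma^{1-r/p}$. ∎

### C. Proof of Theorem 1

Define
$$X_i(s)=\varepsilon_i\big(g^{(i)}_{s-(i-1)d}-g^{(i)}_{s-(i-1)d-2}\big).$$
By (1) and (4), $Y_j(s)=\sum_ia_{ji}X_i(s)+E_j(s)$, where
$$E_j(s)=\sum_ia_{ji}\sum_{k\ge1}\varphi_kX_i(s+k)+\mu^{-1}\sum_kf_k\,e_j(D+s+k). \tag{7}$$
Fix a channel $i$ and a lag $l<t$, and put $s=(i-1)d+l$.

*Sidelobes.* Assumption 1 gives $\|g_k\|_F\le KN^{\alpha/2}R^k$ for $k<N$. By Lemma 1, the first term of (7) has norm at most
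$$2pKN^{\alpha/2}R^s2^{-M}. \tag{8}$$
Either $R=1$ or $s<2pt$. Hence (8) is at most $\sqrt\nu$ when $c_1$ in (3) is large enough.

*Disturbance.* Condition on $d$ and $e_j$, and average over $D$. Parseval's identity and $|f|\le2$ give
$$\mathbb E_D\Big\|\sum_kf_k\,e_j(D+s+k)\Big\|^2\le\frac4M\sum_{k<N}\|e_j(k)\|^2 .$$
The second term of (7) thus has mean square at most $4N\sigma^2/(M\mu^2)$. This is at most an absolute constant times $R\nu$. Hence $\mathbb E\|E_j(s)\|^2\le c\nu$.

*Other channels.* Since $l<d$, we have $X_{i'}(s)=0$ for $i'>i$. For $i'<i$, the term $X_{i'}(s)$ involves the lags $(i-i')d+l$ and $(i-i')d+l-2$. Each is an injective function of $d$ and is less than $2pL$. Therefore
$$\mathbb E\|X_{i'}(s)\|^2\le\frac4L\|G(2pL)\|_F^2\le c\kappa^2,$$
by the choice of $L$.

Lemma 2 now yields
$$\mathbb E\|Z_i(s)-X_i(s)\|^2\le c\big(\kappa^2\gamma^{2r/p}+\nu\gamma^{2r/p-2}\big).$$
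If $\nu\le\kappa^2$, both terms in parentheses equal $\Phi$. Otherwise $\gamma=1$, and both are at most $\nu=\Phi$. Step 5 adds at most $t$ such errors for each parameter, which proves the first bound.

For the bias, linearity shows that the contribution of channel $i$ to $Z_i(s)$ is exactly $\sum_{k\ge0}\varphi_kX_i(s+k)$. All other contributions are independent of $\varepsilon_i$, so they have mean zero after multiplication by $\varepsilon_i$. Only the terms with $k\ge1$ cause bias, and (8) bounds them. ∎

### D. Proof of Theorem 2

The lower bounds in Theorems 2–4 use one Gaussian construction. For $k<N$, let the first row of $g_k$ be $\lambda_k\eta_k^\top$, where $\lambda_k>0$ and the $\eta_k$ are independent standard Gaussian vectors in $\mathbb R^p$. All other entries of the impulse response are zero. A shift register of order $N$ realizes this system. Start it at rest, and add independent $\mathcal N(0,\sigma^2)$ noise to its first output.

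Under any design, the inputs are determined by the seed and the data. The likelihood is a product of Gaussian densities of the residuals in (1). The posterior of the stacked first rows is therefore Gaussian, with precision
$$\Pi=\operatorname{diag}(\lambda_k^{-2}I_p)+\sigma^{-2}T_N^\top T_N,$$
where $T_N$ is formed from the inputs actually applied.

**Lemma 4.** Suppose that, with probability at least $\pi_0$, the leading $p\times p$ block of $\Pi^{-1}$ has an eigenvalue of at least $V$. Suppose also that Assumption 1 fails with probability at most $\pi_0/4$. Then every estimator has worst-case mean-square error at least $\pi_0V/16$.

*Proof.* A Gaussian law of variance at least $V$ gives mass less than $1/2$ to every interval of length $\sqrt V$. Hence, with probability at least $\pi_0/2-\pi_0/4$, Assumption 1 holds and the error is at least $\sqrt V/2$. ∎

To check Assumption 1, put
$$W=\sup_{h\le N}\frac1h\sum_{k<h}\|\eta_k\|^2 .$$
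These averages form a reverse martingale, so Doob's inequality gives
$$\Pr\{W>x\}\le p/x. \tag{9}$$
Take $\lambda_k=\delta\kappa$ for $k\ge1$, and $\lambda_0\in\{\delta\kappa,\delta K\}$. Since $\kappa\le K$, for $h\le N$ we have
$$\|G(h)\|_F^2\le\delta^2W(K^2+h\kappa^2)\le c\,\delta^2WK^2h^\alpha R^{2(h-1)} .$$
For $h>N$ the left side no longer increases. By (9), a small constant $\delta$ makes Assumption 1 hold with probability at least $3/4$.

If $\nu\le\kappa^2$, choose $\lambda_0=\delta\kappa$. Lemma 3 with $\tau=\delta^2\kappa^2/\sigma^2$ shows that Lemma 4 applies with $\pi_0=1$ and
$$V=\delta^2\kappa^2\big(1+p\delta^2\kappa^2/\nu\big)^{-r/p}\ge c\Phi .$$
If $\nu>\kappa^2$, choose $\lambda_0=\delta K$. Then
$$(\Pi^{-1})_{11}\ge1/\Pi_{11}\ge\big(\delta^{-2}K^{-2}+r/\nu\big)^{-1}\ge c\min\{K^2,\nu\},$$
and Lemma 4 applies again. This proves the lower bound.

The upper bound follows from Theorem 1 and from the zero estimator, whose squared error is at most $cK^2$. ∎

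### E. Proofs of Theorem 3 and Remark 2

Let $\alpha\ge1$ and take $\lambda_k^2=\delta^2K^2(k+1)^{\alpha-1}$. Then $\|G(h)\|_F^2\le\delta^2WK^2h^\alpha$. By (9), Assumption 1 fails with probability at most $p\delta^2$.

If $\Delta=(\Delta_0,\dots,\Delta_{N-1})$ is a nonzero vector in the kernel of $T_N$, the Cauchy–Schwarz inequality shows that the leading block of $\Pi^{-1}$ has an eigenvalue of at least
$$\frac{\|\Delta_0\|^2}{\Delta^\top\Pi\Delta}=\frac{\delta^2K^2\|\Delta_0\|^2}{\sum_{k<N}(k+1)^{1-\alpha}\|\Delta_k\|^2}. \tag{10}$$

Consider the first $r+1$ columns of $U(z)=\sum_kU_kz^k$. Let $\Delta(z)$ be the vector of their signed $r\times r$ minors, padded with zeros. Then $U(z)\Delta(z)=0$, so the first $N$ coefficients of $\Delta$ lie in the kernel of $T_N$.

Distinct monomials in a minor are orthogonal, because the input entries are independent and centered. If these entries have variance $s_u^2$, then for $k<N$,
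$$\mathbb E\|\Delta_k\|^2=(r+1)!\,s_u^{2r}\binom{k+r-1}{r-1}\le(r+1)!\,s_u^{2r}(k+1)^{r-1}.$$
In particular, $\|\Delta_0\|$ exceeds a positive constant with some probability $2\pi_0>0$, and neither number depends on $N$. By Markov's inequality, with probability at least $1-\pi_0$ the last denominator in (10) is at most a constant times $\sum_{k=1}^Nk^{r-\alpha}$. Choose $\delta^2=\pi_0/(4p)$ and apply Lemma 4.

If $R>1$, the class contains the one with parameters $(cK,\ \alpha=r+2,\ R=1)$. For that class the sum is bounded, which gives the second statement of Theorem 3.

For Remark 2, it suffices by the same inclusion to treat $\alpha>2$. Regard the free response as the response of an extra channel carrying a unit impulse. A shift register of order $N+1$ realizes any such response of length $N$. Use the same prior on all $p+1$ channels.

For any design, the kernel contains the vector with entry $1$ in the first channel, $-u_{1,1}(z)$ in the extra channel, and zero elsewhere. Its coefficients are bounded, and $\sum_k(k+1)^{1-\alpha}<\infty$. Thus (10) is bounded below uniformly in $N$, and Lemma 4 applies. ∎

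### F. Proof of Theorem 4

For the upper bound, follow Appendix C. Here $s=0$, $a_{11}=1$, and there are no other channels. The mean-square error is therefore at most an absolute constant times $R\nu$, and $c_1$ can be taken absolute.

For $R<4$, the lower bound follows from Theorem 2 applied to the subclass $R=1$. Let $R\ge4$ and take $\lambda_k=KR^k/2$. By (9), Assumption 1 holds with probability at least $3/4$. By Lemma 4, it suffices to show that $(\Pi^{-1})_{11}>c_0R\nu$ for every admissible input $u$, where $c_0=1/250$.

For a real polynomial $a$ of degree less than $N$, write $F(z)=a(z)u(1/z)=\sum_{k\in\mathbb Z}F_kz^k$. The formula for the best linear estimator reads
$$(\Pi^{-1})_{11}=\min_a\Big\{\sigma^2\|a\|_2^2+\sum_{k=0}^{N-1}\lambda_k^2\big(F_k-\mathbf 1_{k=0}\big)^2\Big\}.$$
Suppose that the minimum is at most $c_0R\nu$, and let $a$ attain it. Using $R\nu\le K^2$, we obtain
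$$\|a\|_2^2\le\frac{c_0R}{Nu_M^2},\qquad\sum_{k\ge0}R^{2k}\big(F_k-\mathbf 1_{k=0}\big)^2\le4c_0 . \tag{11}$$
Also $|F_k|\le\|a\|_2\|u\|_2\le\sqrt{c_0R}$ for every $k$. On the circle $|z|=\rho:=R/2$, it follows that
$$|F(z)-1|\le2\sqrt{4c_0/3}+\frac{\sqrt{c_0R}}{\rho-1}<\frac12 .$$
So $F$ has winding number zero on this circle. The number $\ell<N$ of zeros of $u$ in $|z|<1/\rho$ therefore equals the number of zeros of $a$ in $|z|<\rho$.

Let $\mathsf b(z)=\prod_\zeta(z-\zeta)/(1-\bar\zeta z)$, where the product runs over these $\ell$ zeros of $u$. Write $u=\mathsf b\,O$. Jensen's formula gives
$$\operatorname*{mean}_{|z|=1/\rho}\log|u|=\log|O(0)|-\ell\log\rho,\qquad
\operatorname*{mean}_{|z|=\rho}\log|a|\le\log\|a\|_2+\ell\log\rho .$$
The two means add up to the mean of $\log|F|$ on $|z|=\rho$, which is at least $-\log2$. Since $O(0)=\langle u,\mathsf b\rangle$, we get
$$\tfrac12\le\|a\|_2\,|O(0)|\le\|a\|_2\,u_M\|\mathsf b\|_1 . \tag{12}$$

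The phase derivative of $\mathsf b$ on the unit circle is a sum of $\ell$ Poisson kernels, each within $2/(\rho-1)$ of $1$. It thus differs from $\ell$ by at most $S:=8N/R$. Parseval's identity gives $\sum_k|\mathsf b_k|^2=1$ and $\sum_k(k-\ell)^2|\mathsf b_k|^2\le S^2$. By Cauchy–Schwarz and $N\ge R$,
$$\|\mathsf b\|_1^2\le2\sum_{k\in\mathbb Z}\frac1{1+k^2/S^2}\le2(1+\pi S)\le\frac{53N}R .$$
With (11) and (12), this gives $1/4\le53c_0$, a contradiction. ∎

### G. Proof of Theorem 5

*Upper bound.* Use (7) with the stated deterministic choices. Its first term is at most $\sqrt\nu\le\sigma/u_M$. Its second term is at most $\|f\|_2\sqrt N\sigma/\mu\le c\sigma/u_M$. Since $d=t$, each earlier channel satisfies $\|X_{i'}(s)\|\le cK$, and each later one vanishes. Lemma 2 bounds the error by
$$c\big(K\gamma^{r/p}+\gamma^{r/p-1}\sigma/u_M\big)=2cK\gamma^{r/p}.$$

*Lower bound.* Run the design on identically zero outputs, and form $T_N$ from the resulting inputs. Put $\tau=K^2/(N\sigma^2)$ and $H=I+\tau T_N^\top T_N$. The maximum of $\|\Delta_0\|^2$ over $\Delta^\top H\Delta\le K^2$ equals $K^2\lambda_{\max}(Q)$, with $Q$ as in Lemma 3. Hence there is a vector $\Delta$ with
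$$\|\Delta\|^2\le K^2,\qquad\|T_N\Delta\|^2\le N\sigma^2,\qquad\|\Delta_0\|^2\ge K^2\Big(1+\frac{pK^2u_M^2}{\sigma^2}\Big)^{-r/p}.$$
The two systems with first rows $\pm\Delta$ and all other rows zero satisfy Assumption 1. With the admissible disturbances $\mp T_N\Delta$, both produce zero outputs. Any estimator therefore errs by at least $\|\Delta_0\|$ on one of them. Since $\sigma\le Ku_M$, this is the claimed bound. ∎
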